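\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\bf The Maximum Number of Critical Roots of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Quadratic degree sequence optimization} asks for a subgraph of a given graph whose
degrees $d_v$ maximize $\sum_v d_v(d_v-a)$. The breakpoints of the optimal value as a function
of $a$ are the {\em critical roots} of the graph, and their number is its {\em height}.
Meunier and Onn proved that the height is at most the number $m$ of edges. We determine the
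largest possible height up to a constant factor. It is $\Theta(m^{5/6})$ for arbitrary graphs,
$\Theta(m^{5/7})$ for trees, and $\Theta(k^{1/7}m^{5/7}+k^{1/3}m^{2/3})$ for graphs of
arboricity at most $k$, uniformly in $1\leq k\leq\sqrt{2m}$.
\end{abstract}

\section{Introduction}
\label{introduction}

Throughout, $H=(V,F)$ is a simple graph with $n$ vertices and $m\geq1$ edges. We identify a
spanning subgraph with its edge set $E\subseteq F$, write $d_v(E)$ for the number of edges of
$E$ at $v$, and put $d_v(H):=d_v(F)$. Meunier and Onn \cite{MO} studied the following problem,
which depends on a real parameter $a$.

\vskip.2cm\noindent{\bf Quadratic Degree Sequence Optimization.} Determine
$${\bf QDSO}:\quad f^*(H,a)\ :=\
\max\left\{\sum_{v\in V}d_v(E)\left(d_v(E)-a\right)\ :\ E\subseteq F\right\}\ .$$
We call a set $E$ attaining the maximum {\em $a$-optimal}.

\begin{definition}[\cite{MO}]
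A number $a$ is a {\em critical root} of $H$ if there are $a$-optimal sets of two different
sizes. The number of distinct critical roots is the {\em height} $h(H)$.
\end{definition}

By the main theorem of Meunier and Onn \cite[Theorem 4.2]{MO}, the function $f^*(H,a)$ is
convex, the critical roots divide it into $h(H)+1$ affine pieces, and $1\leq h(H)\leq m$.
They also ask for a better understanding of the critical roots of connected graphs.
Their disjoint unions of cliques \cite[Example 4.4]{MO} reach height of order $m^{1/3}$.
Stars do somewhat better.

\begin{example}\label{stars}{\bf Stars.}
A set of $x$ edges of the star $K_{1,q}$ has value $x(x+1-2a)$. This is convex in $x$, so the
only critical root is $(q+1)/2$. Hence the disjoint union of $K_{1,1},\dots,K_{1,h}$ has
height $h$, which is about $\sqrt{2m}$.
\end{example}

We close the gap between such examples and the linear upper bound. The answer depends on the
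{\em arboricity} of $H$, the least number of forests into which $F$ can be partitioned.
All constants below, including those implied by $O$, $\Omega$ and $\Theta$, are absolute.

\begin{theorem}\label{main}
For positive integers $m,k$ let
$$\Psi(m,k)\ :=\ \max\left\{k^{1/7}m^{5/7},\ k^{1/3}m^{2/3}\right\}\ .$$
\begin{enumerate}
\item
Every graph with $m$ edges and arboricity at most $k$ has height at most $19\,\Psi(m,k)$.
\item
There is a constant $c>0$ such that, for all $m$ and all $k\leq\sqrt{2m}$, some connected graph
with $m$ edges and arboricity at most $k$ has height at least $c\,\Psi(m,k)$.
\end{enumerate}
\end{theorem}

The first term of $\Psi$ is the larger one for $k<m^{1/4}$, and the second for $k>m^{1/4}$.
The range $k\leq\sqrt{2m}$ covers all graphs. Indeed, a graph with at most $m$ edges has a vertex
of degree at most $\sqrt{2m}$, and adding a vertex of degree at most $k$ keeps the arboricity
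at most $k$. The extreme cases are as follows.

\begin{theorem}\label{extremes}
The largest height is $\Theta(m^{5/6})$ among graphs with $m$ edges, $\Theta(n^{5/3})$ among
graphs with $n$ vertices, and $\Theta(n^{5/7})$ among trees with $n$ vertices as well as among
planar graphs with $n$ vertices. Each of these orders is attained by connected graphs.
\end{theorem}

In Section \ref{nested} we recall that optimal sets can be chosen to form a chain.
This comes from supermodularity, which Onn \cite{Onn} recently used to solve a more general
problem than QDSO in strongly polynomial time. The chain is an instance of the principal
partition of a supermodular function, see \cite{Fuj}. It is also the locally-dense
decomposition, in the sense of Tatti and Gionis \cite{Tat,TG}, of the line graph of $H$, so
all critical roots can be found by the algorithm of \cite{Tat} with $2h(H)-1$ minimum cut
computations. We claim no novelty for these structural and algorithmic facts.
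The existence of the chain alone gives only $h(H)\leq m$.

In Section \ref{upper} we prove the upper bound. We count fractions with small
denominators, an idea that goes back to Jarn\'{\i}k \cite{Jar}. Used directly, it gives
$h(H)=O(\Delta^{1/3}m^{2/3})$ for graphs of maximum degree $\Delta$. This already implies
the bound $O(n^{5/3})$, but in terms of $m$ it gives only $O(m)$, even for trees.
The new ingredient is Lemma \ref{key}: on average, the number of edges entering the chain at a
critical root $a$ is close to an integer multiple of $2a$.

In Section \ref{weights} we introduce vertex weights and show how to simulate them in connected
unweighted graphs. Sections \ref{dense} and \ref{sparse} contain two constructions, one for
each term of $\Psi$. In Section \ref{maximum} we combine them to finish the proofs of
Theorems \ref{main} and \ref{extremes}.

\section{Nested optimal subgraphs}
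\label{nested}

For $E\subseteq F$ let
$$\phi(E)\ :=\ \frac12\sum_{v\in V}d_v(E)^2\ =\ |E|+\sum_{v\in V}\binom{d_v(E)}{2}\ .$$
The objective of QDSO is $2(\phi(E)-a|E|)$. Since $\phi$ counts edges and pairs of adjacent
edges, it is integer valued, strictly increasing, and {\em supermodular}, that is,
\begin{equation}\label{super}
\phi(E\cup X)-\phi(E)\ \leq\ \phi(E'\cup X)-\phi(E')
\qquad\mbox{for}\ \ E\subseteq E'\subseteq F,\ \ X\subseteq F\setminus E'\ .
\end{equation}
The next lemma is standard, and we prove it for completeness. Note that we list the critical
roots in decreasing order.

\begin{lemma}\label{chain}
Let $a_1>\cdots>a_h$ be the critical roots of $H$. There are sets
$\emptyset=E_0\subsetneq\cdots\subsetneq E_h=F$ such that $E_{i-1}$ and $E_i$ are both
$a_i$-optimal for $i=1,\dots,h$.
\end{lemma}
\begin{proof}
The critical roots are the breakpoints of the upper envelope of the lines
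$a\mapsto\phi(E)-a|E|$. Choose sets $E_0,\dots,E_h$ whose lines give the pieces of the envelope
from right to left. Their sizes increase strictly from $0$ to $m$, and $E_{i-1},E_i$ are
$a_i$-optimal. To see that they are nested, let $E$ be $a$-optimal and $E'$ be $a'$-optimal,
where $a>a'$. Optimality and \eqref{super} give
$$a|E\setminus E'|\ \leq\ \phi(E)-\phi(E\cap E')\ \leq\ \phi(E\cup E')-\phi(E')
\ \leq\ a'|E\setminus E'|\ ,$$
and therefore $E\subseteq E'$.
\end{proof}

We call $B_i:=E_i\setminus E_{i-1}$ the $i$-th {\em block}, and let $q_i:=|B_i|$ and
$p_i:=\phi(E_i)-\phi(E_{i-1})$. These are positive integers, and
\begin{equation}\label{fraction}
a_i\ =\ \frac{p_i}{q_i}\ ,\qquad \sum_{i=1}^h q_i\ =\ m\ .
\end{equation}
We also need three local inequalities. The last is the computation behind
\cite[Lemma 3.4]{MO}.

\begin{lemma}\label{local}
Let $E$ be $a$-optimal and let $v\in V$.
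\begin{enumerate}
\item
If $X\subseteq E$ consists of $x$ edges at $v$, then
$2ax\leq x(2d_v(E)-x)+2\sum_{uv\in X}d_u(H)$.
\item
If $uv\in E$, then $a\leq d_u(H)+d_v(H)$.
\item
If $d_v(E)<d_v(H)$, then $2a>d_v(E)+d_v(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any $E'\subseteq F$ and any set $X\subseteq E'$ of $x$ edges at $v$, we have
$$2\left(\phi(E')-\phi(E'\setminus X)\right)\ =\
x\left(2d_v(E')-x\right)+\sum_{uv\in X}\left(2d_u(E')-1\right)\ .$$
For $E'=E$ the left side is at least $2ax$. This gives part 1, and the case $x=1$ gives part 2.
For part 3, let $X$ consist of all edges of $F\setminus E$ at $v$, and let $E':=E\cup X$.
The left side is then at most $2ax$, while the right side exceeds $x(d_v(E)+d_v(H))$.
\end{proof}

\section{The upper bound on the height}
\label{upper}

In this section $H$ has arboricity at most $k$, and we keep the notation of
Section \ref{nested}. Let
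$$\gamma_i\ :=\ \min\left\{|q_i-2a_is|\ :\ s\in\mathbb Z\right\}\ ,\qquad i=1,\dots,h\ .$$

\noindent{\bf Example \ref{stars} continued.}
{\em Here every block is a star with $q_i=2a_i-1$ edges, so $\gamma_i=1$.}

\vskip.2cm
The following lemma shows that, in this respect, the blocks of any sparse graph behave on
average like disjoint unions of stars.

\begin{lemma}\label{key}
We have $\sum_{i=1}^h a_i\gamma_i\leq112\,km$.
\end{lemma}
\begin{proof}
For $uv\in F$ let $\mu(uv):=\min\{d_u(H),d_v(H)\}$, and extend $\mu$ additively to sets of
edges. We use the inequality $\mu(F)\leq2km$ of Chiba and Nishizeki \cite{CN}.
(Root the trees of the $k$ forests and charge each edge to its end farther from the root.
Each vertex is charged at most $k$ times, so $\mu(F)\leq k\sum_v d_v(H)$.)
Let $M_v$ be the sum of $\mu$ over the edges at $v$. Then
\begin{equation}\label{CNsum}
\sum_{v\in V}M_v\ \leq\ 4km\ .
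\end{equation}

Let the {\em owner} of an edge be its end of larger degree in $H$, with ties broken
arbitrarily. Fix a vertex $v$ with $D:=d_v(H)\geq1$. Let $i=i(v)$ be the largest index such
that $B_i$ has an edge at $v$, and put $a:=a_i$ and $d:=d_v(E_{i-1})$. Thus $d<D=d_v(E_i)$.
Partition the edges at $v$ into
\begin{itemize}
\item the set $X_v$ of those owned by $v$ and lying in $B_i$,
\item the set $Y_v$ of those owned by $v$ and lying in $E_{i-1}$,
\item the set $Z_v$ of those not owned by $v$,
\end{itemize}
and let $x,y,z$ be their sizes. Then $\mu(Z_v)=Dz$, and $\mu(uv)=d_u(H)$ for
$uv\in X_v\cup Y_v$.

Apply parts 3 and 1 of Lemma \ref{local} to the $a$-optimal set $E_{i-1}$ and its subset $Y_v$.
We get $(d+D)y\leq2ay\leq y(2d-y)+2\mu(Y_v)$. As $D-d\geq x$, it follows that
$2\mu(Y_v)\geq y(x+y)=y(D-z)$. Therefore
\begin{equation}\label{few}
D(D-x)\ =\ Dy+Dz\ \leq\ 2\mu(Y_v)+yz+Dz\ \leq\ 2\mu(Y_v)+2\mu(Z_v)\ \leq\ 2M_v\ .
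\end{equation}
By part 2 of Lemma \ref{local}, if $v$ owns an edge of $B_j$ then $a_j\leq2D$.
So \eqref{few} implies
\begin{equation}\label{early}
\sum_{j=1}^h a_j|Y_v\cap B_j|\ \leq\ 2Dy\ \leq\ 4M_v\ .
\end{equation}

Suppose now that $X_v\neq\emptyset$, so that $x\leq D<2a\leq4D$. Part 1 of Lemma \ref{local} for
the $a$-optimal set $E_i$ and its subset $X_v$, together with \eqref{few}, gives
$$x(2a-x)\ \leq\ 2x(D-x)+2\mu(X_v)\ \leq\ 4\mu(Y_v)+4\mu(Z_v)+2\mu(X_v)\ \leq\ 4M_v\ .$$
Also $(D-x)(2a-x)\leq4D(D-x)\leq8M_v$. Adding these gives $D(2a-x)\leq12M_v$, and hence
\begin{equation}\label{last}
0\ \leq\ a_{i(v)}\left(2a_{i(v)}-|X_v|\right)\ \leq\ 24M_v\ .
\end{equation}

Finally, let $U_j$ be the set of vertices $v$ with $i(v)=j$ and $X_v\neq\emptyset$.
Sorting the edges of $B_j$ by owner, we find
$q_j=\sum_{v\in U_j}|X_v|+\sum_v|Y_v\cap B_j|$, where isolated vertices are ignored. So
$$\gamma_j\ \leq\ \bigl|q_j-2a_j|U_j|\bigr|\ \leq\
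\sum_{v\in U_j}\left(2a_j-|X_v|\right)+\sum_v|Y_v\cap B_j|\ .$$
Multiply by $a_j$ and sum over $j$. The sets $U_j$ are disjoint, so \eqref{early}, \eqref{last}
and \eqref{CNsum} give $\sum_j a_j\gamma_j\leq28\sum_v M_v\leq112\,km$.
\end{proof}

Next we count the fractions that satisfy a constraint of this kind.

\begin{lemma}\label{count}
Let $Q,T\geq1$ be real. There are at most $QT+4Q^2\sqrt T$ pairs $(p,q)$ of positive integers
such that $q\leq Q$ and $a:=p/q$ satisfies $a|q-2as|\leq T$ for some integer $s$.
\end{lemma}
\begin{proof}
Fix $q$. We may take $s\geq0$ to be an integer nearest to $q/(2a)$. If $s=0$ then $p=aq\leq T$,
which allows at most $T$ values of $p$. If $s\geq1$ then $s/2\leq q/(2a)\leq3s/2$, and so
$$p\ \leq\ \frac{q^2}{s}\qquad\mbox{and}\qquad
\left|p-\frac{q^2}{2s}\right|\ =\ \frac{q}{2as}\cdot a|2as-q|\ \leq\ \frac{3T}2\ .$$
Let $s_0:=Q/(2\sqrt T)$. By the second inequality, each $s\geq1$ allows at most $3T+1\leq4T$
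values of $p$, so the range $1\leq s\leq s_0$ allows at most $2Q\sqrt T$ values.
By the first inequality, $s>s_0$ forces $p\leq Q^2/s_0=2Q\sqrt T$.
Thus each $q$ occurs in at most $T+4Q\sqrt T$ pairs.
\end{proof}

\begin{theorem}\label{upper_thm}
If $H$ has $m$ edges and arboricity at most $k$, then
$$h(H)\ \leq\ \max\left\{11\,k^{1/7}m^{5/7},\ 19\,k^{1/3}m^{2/3}\right\}\ .$$
\end{theorem}
\begin{proof}
Let $h:=h(H)$, $Q:=3m/h$ and $T:=336\,km/h$. Since $h\leq m$, we have $Q,T\geq1$.
By \eqref{fraction}, fewer than $h/3$ indices have $q_i>Q$. By Lemma \ref{key}, fewer than
$h/3$ indices have $a_i\gamma_i>T$. The pairs $(p_i,q_i)$ are distinct because the roots are,
so Lemma \ref{count} gives $h/3\leq QT+4Q^2\sqrt T$. One of the two terms is at least $h/6$.
If it is the first, then $h^3\leq6048\,km^2<19^3km^2$.
If it is the second, then $h^7\leq216^2\cdot336\,km^5<11^7km^5$.
\end{proof}

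\section{Weighted graphs}
\label{weights}

A {\em weighted graph} $(H,w)$ has a nonnegative integer $w_v$ at each vertex. We let
$$\phi_w(E)\ :=\ \phi(E)+\sum_{v\in V}w_vd_v(E)\ ,$$
and define its $a$-optimal sets and critical roots through the objective $\phi_w(E)-a|E|$.
The function $\phi_w$ also satisfies \eqref{super}. The objective is additive over components,
so a critical root of a component is a critical root of the whole weighted graph.

The weight $w_v$ acts like $w_v$ extra edges at $v$ that are always selected.
The following lemma supplies such edges.

\begin{lemma}\label{anchors}
Let $(H,w)$ have $n$ vertices, $m$ edges, arboricity at most $k$ and total weight $W$, and
suppose that every component has positive total weight. Let $A\geq\max\{k,3\}$ be an integer
with $w_v\leq A$ for all $v$. Then there is a connected unweighted graph $H'$ whose critical
roots include all those of $(H,w)$ in $[3,A]$. We can require either one of the following.
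\begin{enumerate}
\item
$H'$ has arboricity at most $k$ and any prescribed number $m'\geq m+4A(A+W/k)$ of edges.
\item
$H'$ has any prescribed number $n'\geq n+3A$ of vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose we extend $H$ by new vertices and a set $P$ of new edges, so that $d_v(P)=w_v$ for all
$v\in V$ and every edge of $P$ has an end of degree at least $2A$. Let $a\leq A$. By part 3 of
Lemma \ref{local}, every $a$-optimal set of the extension contains $P$. Moreover,
$\phi(P\cup E)=\phi(P)+\phi_w(E)$ for $E\subseteq F$. So the $a$-optimal sets of the extension
are exactly the sets $P\cup E$ where $E$ is $a$-optimal for $(H,w)$, and the critical roots up
to $A$ are preserved.

For part 2, add $A$ new vertices, called {\em anchors}, and join each $v\in V$ to $w_v$ of them.
Then add $n'-n-A\geq2A$ further vertices, each joined to all anchors. This is a connected
extension of the above kind.

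For part 1, add $N:=A+\lceil W/k\rceil$ anchors, indexed by the residues modulo $N$. Form a list
of length $W$ in which each $v\in V$ occupies $w_v$ consecutive places, and join the vertex in
place $j$ to anchor $j\bmod N$. There are no parallel edges since $w_v\leq N$. Each anchor gets
at most $k$ edges, which can be put in different forests, so the arboricity remains at most
$k$. Attach $2A$ new leaves to each anchor. We again have an extension of the above kind,
and each of its components contains an anchor.

Now link the components in a row by at most $N-1$ edges between the new leaves, using no leaf
twice. The number of edges is at most
$$m+W+3AN\ \leq\ m+W+3A(A+W/k+1)\ \leq\ m+4A(A+W/k)\ .$$
Attach a path to an unused new leaf to bring it to exactly $m'$. The leaf edges, links and path
edges are bridges, so the arboricity is still at most $k$. Both ends of a link or path edge have
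degree at most $2$, so deleting it from any edge set lowers $\phi$ by at most $3$, as in
\cite[Proposition 3.7]{MO}. Hence, for $a\geq3$, the links and the path do not change the optimal
value, and all previously $a$-optimal sets remain $a$-optimal.
\end{proof}

Both constructions use two more elementary facts. The first will be applied to the edges of a
star, on which $\phi(X)=\binom{|X|+1}{2}$.

\begin{lemma}\label{star}
Let $B$ be a set of size $b\geq1$, and let $y_e$, $e\in B$, be real numbers, any two of which
differ by at most $b/2$. Put $g(X):=\binom{|X|+1}{2}+\sum_{e\in X}y_e$. If $g(B)=0$, then
$g(X)\leq0$ for all $X\subseteq B$.
\end{lemma}
\begin{proof}
With $x:=|X|$ we have
\[g(X)\ =\ g(X)-\frac xb\,g(B)\ =\
-\frac{x(b-x)}2+\frac1b\sum_{e\in X}\sum_{e'\in B\setminus X}(y_e-y_{e'})\ \leq\ 0\ .\qedhere\]
\end{proof}

\begin{lemma}\label{ratios}
Let $0<\delta\leq1$. On any set of at least $\delta PQ$ pairs
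$(p,q)\in\{1,\dots,P\}\times\{1,\dots,Q\}$, the ratio $p/q$ takes at least $\delta^2PQ/6$
distinct values.
\end{lemma}
\begin{proof}
Let $t:=\lceil2/\delta\rceil\leq3/\delta$. At most $\sum_{j>t}PQ/j^2\leq PQ/t\leq\delta PQ/2$
pairs have greatest common divisor larger than $t$. At least $\delta PQ/2$ pairs remain, and
each ratio is shared by at most $t$ of them.
\end{proof}

\section{Dense graphs of large height}
\label{dense}

For the term $k^{1/3}m^{2/3}$ we split a complete bipartite graph into many small stars, and
choose the weights so that each star yields a critical root with a prescribed fractional part.

\begin{lemma}\label{grid}
Let $K$ and $r_j,q_j$, $j=1,\dots,J$, be positive integers with $q_j$ odd, $r_j<q_j$ and
$q_1+\cdots+q_J\leq K$. There is a weighted complete bipartite graph, with at most $K$ vertices
on each side and weights at most $2K$, not all zero, whose critical roots include
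$$a_{ij}\ :=\ 4K-i-j+\frac{r_j}{q_j}\ ,\qquad i=1,\dots,K,\quad j=1,\dots,J\ .$$
\end{lemma}
\begin{proof}
Let one side be $\{v_1,\dots,v_K\}$, and let the other be a disjoint union of sets
$L_1,\dots,L_J$ with $|L_j|=q_j$. Put $\sigma_j:=q_1+\cdots+q_j$, with $\sigma_0:=0$.
Let $\varepsilon_u:=1$ for $r_j$ vertices $u\in L_j$, and $\varepsilon_u:=0$ for the rest. Define
$$w_{v_i}\ :=\ 2(K-i)+1\ ,\qquad
w_u\ :=\ 2K-j-\sigma_{j-1}-\frac{q_j+1}2+\varepsilon_u\quad\mbox{for}\ u\in L_j\ .$$
These are integers in $[0,2K]$, because $q_j$ is odd and $j\leq\sigma_j\leq K$.

Let $S_{ij}$ be the set of edges between $v_i$ and $L_j$. List these stars as $S_1,\dots,S_{KJ}$
in nonincreasing order of $a_{ij}$, with corresponding values $\alpha_1\geq\cdots\geq\alpha_{KJ}$,
and put $F_t:=S_1\cup\cdots\cup S_t$, with $F_0:=\emptyset$.
Suppose $S_t=S_{ij}$. As $a_{ij}$ is strictly decreasing in each index, we have
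$d_{v_i}(F_{t-1})=\sigma_{j-1}$ and $d_u(F_{t-1})=i-1$ for $u\in L_j$. So for $X\subseteq S_t$,
\begin{align*}
\phi_w(F_{t-1}\cup X)-\phi_w(F_{t-1})-\alpha_t|X|
&\ =\ \binom{|X|+1}2+\sum_{v_iu\in X}\left(w_{v_i}+\sigma_{j-1}+w_u+i-1-a_{ij}\right)\\
&\ =\ \binom{|X|+1}2+\sum_{v_iu\in X}\left(\varepsilon_u-\frac{r_j}{q_j}-\frac{q_j+1}2\right)\ .
\end{align*}
This vanishes for $X=S_t$. The summands differ by at most $1\leq q_j/2$, so by
Lemma \ref{star} it is nonpositive for all $X\subseteq S_t$. By supermodularity, every edge set
$E$ therefore satisfies
$$\phi_w(E)\ =\ \sum_t\left(\phi_w(E\cap F_t)-\phi_w(E\cap F_{t-1})\right)
\ \leq\ \sum_t\alpha_t|E\cap S_t|\ ,$$
with equality if $E$ is one of the sets $F_t$. Consequently
$\phi_w(E)-a|E|\leq\sum_t\max\{\alpha_t-a,0\}|S_t|$ for all $a$. For $a=\alpha_s$, both $F_{s-1}$
and $F_s$ attain this bound, so every $\alpha_s$ is a critical root.
\end{proof}

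\begin{proposition}\label{dense_prop}
Let $3\leq Q\leq K$ be integers.
\begin{enumerate}
\item
For every $m\geq130(KQ^3+K^2)$, some connected graph with $m$ edges and arboricity at most $K$
has height at least $KQ^2/384$.
\item
For every $n\geq14Q^3$, some connected graph with $n$ vertices has height at least $Q^5/384$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider all pairs $(r,q)$ with $q$ odd and $1\leq r<q\leq Q$. Their number is $t(t+1)$ for
$t:=\lfloor(Q-1)/2\rfloor$, and lies between $Q^2/8$ and $Q^2$. By Lemma \ref{ratios} they give at
least $Q^2/384$ distinct ratios. Split the pairs into $\beta\leq2Q^3/K+1$ groups of size at most
$\lfloor K/Q\rfloor$, apply Lemma \ref{grid} to each group, and take the disjoint union.
Each ratio is the fractional part of at least $K$ distinct critical roots in $[2K,4K]$.
So this interval contains at least $KQ^2/384$ critical roots.

The union has arboricity at most $K$, since each component is a union of $K$ stars. It has at
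most $\beta K^2$ edges and total weight at most $4\beta K^2$. Part 1 follows from part 1 of
Lemma \ref{anchors} with $k:=K$ and $A:=4K$, because
$$\beta K^2+16K(4K+4\beta K)\ =\ 65\beta K^2+64K^2\ \leq\ 130(KQ^3+K^2)\ .$$
For part 2 take $K:=Q^3$. Then one group suffices, the weighted graph has at most $2K$ vertices,
and we apply part 2 of Lemma \ref{anchors} with $A:=4K$.
\end{proof}

\section{Trees and sparse graphs of large height}
\label{sparse}

For the term $k^{1/7}m^{5/7}$ we use one weighted tree for each critical root $a$.
Its shape is suggested by Lemma \ref{key}: most of its edges lie in stars with about $2a$ edges
each. A central vertex ties these stars together and lets us adjust the numerator and denominator
of $a$ separately.

\begin{lemma}\label{tree}
Let $D$ be a positive multiple of $32$, and let $R,s,\ell,p,q$ be integers with
\begin{equation}\label{range}
D\leq R<2D\ ,\qquad 1\leq s\leq\frac D8\leq\ell<\frac D4\ ,\qquad q=s(R+1)+\ell\ ,\qquad
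0\leq R+3-\frac{2p}q\leq\frac1{16}\ .
\end{equation}
Then $a:=p/q$ satisfies $D/2+1\leq a\leq D+1$, and $a$ is a critical root of a weighted tree with
$q$ edges whose total weight is positive and at most $2D$.
\end{lemma}
\begin{proof}
The bounds on $a$ follow from $R+2\leq2a\leq R+3$. The tree has a center $z$ with $b:=s+\ell$
neighbors. Of these, $\ell$ are leaves and $s$ are {\em hubs}, and each hub carries $R$ leaves of
its own. The edge set $F$ has size $q$. Divide with remainder to write
$$p-\phi(F)\ =\ w_zb+j\ ,\qquad 0\leq j<b\ .$$
This defines the weight $w_z$, which we show below to be positive. As $j<2\ell$, we can give the
$\ell$ leaves at $z$ weights in $\{0,1,2\}$ with sum $j$. All other weights are zero.
Then $\phi_w(F)=p=aq$.

Consider $E\subseteq F$, and let $X$ be its set of edges at $z$. For a hub $v$, let $t_v$ be the
number of edges of $E$ from $v$ to its leaves, and let $\varepsilon_v$ be $1$ if $zv\in X$ and $0$
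otherwise. Then
$$\phi_w(E)-a|E|\ =\ \binom{|X|+1}2+\sum_{zu\in X}(w_z+w_u-a)
+\sum_{v\ \mathrm{hub}}\frac{t_v(t_v+1+2\varepsilon_v-2a)}2\ .$$
Put $y:=R(R+3-2a)/2$, so that $0\leq y\leq R/32\leq D/16$. The term of a hub $v$ is convex in $t_v$
and vanishes at $t_v=0$. At $t_v=R$ it equals $y$ if $\varepsilon_v=1$, and $y-R<0$ if
$\varepsilon_v=0$. So its maximum is $\varepsilon_vy$, and the largest value of $\phi_w(E)-a|E|$
for a given $X$ is
$$g(X)\ =\ \binom{|X|+1}2+\sum_{zu\in X}(w_z-a+y_u)\ ,$$
where $y_u:=y$ for hubs and $y_u:=w_u$ for leaves. Since $D\geq32$, all $y_u$ lie in
$[0,D/16]\subseteq[0,b/2]$. For the set $B$ of all edges at $z$ we have $g(B)=\phi_w(F)-aq=0$.
By Lemma \ref{star}, $g(X)\leq0$ for all $X$. Hence $\emptyset$ and $F$ are both $a$-optimal.

It remains to bound the weights. The equation $g(B)=0$ reads
$w_z=a-(b+1)/2-\frac1b\sum_{zu\in B}y_u$, so $a-b-1/2\leq w_z\leq a$. As $b\leq3D/8$, we get
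$w_z>0$, and the total weight is $w_z+j\leq D+1+3D/8\leq2D$.
\end{proof}

\begin{proposition}\label{sparse_prop}
There is a constant $C$ such that, for all positive integers $k,S$ and all $m\geq Ck^4S^7$, some
connected graph with $m$ edges and arboricity at most $k$ has height $\Omega(k^3S^5)$.
\end{proposition}
\begin{proof}
Let $D:=32kS$, and consider all solutions $(R,s,\ell,p,q)$ of \eqref{range} with $s\leq S$.
There are $D$ choices of $R$ and $D/8$ choices of $\ell$, and every $s\in\{1,\dots,S\}$ is allowed.
Given these, $p$ ranges over the integers of a closed interval of length $q/32$, so there are at
least $sD/32$ choices of $p$. The number of solutions is therefore at least
$$D\cdot\frac D8\cdot\sum_{s=1}^S\frac{sD}{32}\ \geq\ \frac{D^3S^2}{512}\ .$$
A solution is determined by its pair $(p,q)$, since $R=\lceil2p/q\rceil-3$, and $s,\ell$ are the
quotient and remainder of $q$ on division by $R+1$. All these pairs satisfy $q\leq3DS$ and
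$p\leq6D^2S$. So there are at most $18D^3S^2$ solutions, and by Lemma \ref{ratios} with
$\delta:=1/(18\cdot512)$ they give $\Omega(D^3S^2)=\Omega(k^3S^5)$ distinct ratios $p/q$.

Take the disjoint union of the trees of Lemma \ref{tree}, one for each solution. All these
ratios are critical roots of this forest and lie in $[3,2D]$. The forest has $O(D^4S^3)$ edges,
its weights are at most $2D$, and their sum is $W=O(D^4S^2)$. Now apply part 1 of
Lemma \ref{anchors} with $A:=2D$. Since $D/k=32S$, the number of edges it requires is
\[O\left(D^4S^3+D^2+D^5S^2/k\right)\ =\ O(D^4S^3)\ =\ O(k^4S^7)\ .\qedhere\]
\end{proof}

\section{The maximum height}
\label{maximum}

We now choose the parameters of the two constructions so that they match
Theorem \ref{upper_thm}.

\begin{proof}[Proof of Theorem \ref{main}]
Part 1 follows from Theorem \ref{upper_thm}. For part 2, let $C\geq130$ be a constant for which
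Proposition \ref{sparse_prop} holds. The ratio of the first term of $\Psi(m,k)$ to the second is
$(m/k^4)^{1/21}$.

Suppose first that $m\geq Ck^4$, so that $\Psi(m,k)=k^{1/7}m^{5/7}$. Proposition \ref{sparse_prop}
with $S:=\lfloor(m/(Ck^4))^{1/7}\rfloor\geq1$ gives a graph as required, of height
$\Omega(k^3(m/k^4)^{5/7})=\Omega(k^{1/7}m^{5/7})$.

Suppose next that $m<Ck^4$, so that $\Psi(m,k)=O(k^{1/3}m^{2/3})$. Put $x:=m/(2C)$. If $x<3^6$ then
$\Psi(m,k)$ is bounded by a constant, and a path with $m$ edges will do. Otherwise let
$$K\ :=\ \min\left\{k,\lfloor\sqrt x\rfloor\right\}\ ,\qquad
Q\ :=\ \left\lfloor(x/K)^{1/3}\right\rfloor\ .$$
We have $Q\geq3$ because $x/K\geq\sqrt x\geq27$. We have $Q\leq K$ because $x$ is at most both $k^4$
and $\lfloor\sqrt x\rfloor^4$. Also $130(KQ^3+K^2)\leq2Cx=m$, and $K=\Omega(k)$ because
$k\leq\sqrt{2m}$. So part 1 of Proposition \ref{dense_prop} gives a graph as required, of height
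$\Omega(KQ^2)=\Omega(k^{1/3}m^{2/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{extremes}]
For graphs with $m$ edges, apply Theorem \ref{main} with $k:=\lfloor\sqrt{2m}\rfloor$, for which
$\Psi(m,k)=\Theta(m^{5/6})$. Since $m\leq n^2$, this also gives the upper bound $O(n^{5/3})$.
For large $n$, the matching lower bound is part 2 of Proposition \ref{dense_prop} with
$Q:=\lfloor(n/14)^{1/3}\rfloor$. Planar graphs have $O(n)$ edges and bounded arboricity, so their
height is $O(n^{5/7})$. Finally, part 2 of Theorem \ref{main} with $k:=1$ and $m:=n-1$ gives a tree
with $n$ vertices and height $\Omega(n^{5/7})$.
\end{proof}

We have not tried to optimize the constants, and our arguments do not give an asymptotic
formula, even for trees.

\begin{question}
Does the largest height of a tree with $n$ vertices, divided by $n^{5/7}$, tend to a limit?
\end{question}

\end{document}
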